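# AN ELEMENTARY PROOF OF GEOFFRION'S MARGINAL-VALUE FORMULA FOR CONCAVE SUBSYSTEMS

Claude

*Autonomous unpublished manuscript*

Geoffrion showed that the directional derivative of the optimal value of a smooth concave program, with respect to its allocation of resources, is the value of an explicit linear program. His theorem assumes that the allocation is interior, that the optimum is attained, and that some point satisfies the program's own constraints, the nonlinear ones strictly. This note gives a short proof from first principles. The step length along the given direction is made a decision variable, and the desired formula becomes one coordinate of a stationarity condition. That condition is obtained from a single nearest-point calculation. The proof invokes no subgradient theory, duality theorem, or multiplier rule, and it needs differentiability only at the optimal solution in hand.

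---

A CENTRAL planner who divides resources among several subsystems needs to know how each of them would respond to a small change in its share. GEOFFRION [4] answered this question in Theorem 7 of his study of resource-directive decomposition, and built his direction-finding linear program on the answer. Our purpose is to prove that theorem more simply. Three terms in the title fix the scope of the discussion.

A *concave subsystem*, given an allocation $y\in R^m$, solves

$$\text{maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g(x)\geqq y, \tag{$P_y$}$$

where $X=\{x\in R^n: h(x)\geqq 0\}$. Throughout, the finitely many components of $h$ are concave, while $f$ and the components of $g$ are concave on $X$. We write $Y$ for the set of $y$ at which $(P_y)$ is feasible, and $v(y)$ for its supremal value, with $v=-\infty$ off $Y$.

The *marginal value* of a change $z$ in the allocation $\bar y$ is

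$$v'(\bar y;z)=\lim_{\theta\to0+}\,[v(\bar y+\theta z)-v(\bar y)]/\theta .$$

Every Kuhn-Tucker multiplier $\lambda$ for the resource constraints supplies an upper bound $-\lambda^tz$ on this quantity. The substance of the theorem is that, under the assumptions of Section 2, one of these bounds is exact.

By *elementary* we mean that the proof takes only three facts for granted beyond the definition of a derivative. The chord slopes of a concave function of one variable are nonincreasing; a concave function lies below its tangents; and a nonempty closed set in Euclidean space has a point nearest the origin.

## 1. PLAN, ANTECEDENTS, NOTATION

SECTION 2 STATES and proves the theorem. The idea is to let the subsystem buy or sell any amount $\theta$ of the bundle $z$ at the unit price $v'(\bar y;z)$. At this price it gains nothing by trading. Stationarity with respect to $x$ then gives the constraints of the linear program, and stationarity with respect to $\theta$ gives its value.

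The ingredients have earlier sources. Optimizing jointly over decisions and parameters is the primal-dual method of SILBERBERG [11] for smooth envelope theorems. Passing from supports of a value function to multipliers is also familiar, from Theorem 6 of reference 4 and, far more generally, from ROCKAFELLAR [10]. We need a support only along one line, where it is available at no cost. The last step of our proof is in substance an instance of the complementarity theorem of TUCKER [13]. Its device of eliminating the vectors in a nonnegative dependence of largest support appears in VON STENGEL [14, Theorem 6], who draws on ADLER [2], and the nearest-point calculation is the customary one for Gordan's theorem. What is offered as new is only the short, complete proof of Geoffrion's theorem that results from combining these ideas.

Section 3 recovers the direction-finding program. Section 4 compares the argument with earlier ones and indicates its limits.

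A superscript $t$ denotes transposition, and a dot the inner product. Gradients are rows, and $\nabla g$ and $\nabla h$ are Jacobian matrices. A constraint is *taut* at a point if it holds there with equality, and *slack* if it holds strictly. A function differentiable at a point is understood to be defined in a neighborhood of it. The subsystem index is omitted until Section 3.

## 2. THE MARGINAL-VALUE FORMULA FOR $(P_y)$

THE ASSUMPTIONS are those of Theorem 7 of reference 4, except that continuous differentiability is relaxed to differentiability at one point.

A1: $\bar y$ is interior to $Y$.

A2: $\bar x$ is an optimal solution of $(P_{\bar y})$, and $f$, $g$, $h$ are differentiable at $\bar x$.

A3: Some $\hat x\in X$ has $h_j(\hat x)>0$ for every $h_j$ that is not affine.

THEOREM 1. *Under* A1–A3, *for every $z\in R^m$ the linear program*

$$
\begin{gathered}
\text{minimize}_{\lambda\geqq0,\ \mu\geqq0}\ -\lambda^tz\quad\text{subject to}\\
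\lambda^t[g(\bar x)-\bar y]=0,\qquad \mu^th(\bar x)=0,\\
\nabla f(\bar x)+\lambda^t\nabla g(\bar x)+\mu^t\nabla h(\bar x)=0
\end{gathered}
\tag{1}
$$

*has an optimal solution, and its optimal value is $v'(\bar y;z)$.*

*Proof. Step 1: the step length becomes a variable.* Put $\varphi(\theta)=v(\bar y+\theta z)$. The pairs $(x,\theta)$ with $x\in X$ and $g(x)\geqq\bar y+\theta z$ form a convex set on which $f$ is concave, so $\varphi$ is concave. It is finite at $0$, and by A1 it exceeds $-\infty$ near $0$ on both sides. Concavity therefore excludes the value $+\infty$. Since chord slopes are nonincreasing, the right derivative $\alpha=v'(\bar y;z)$ exists and is finite, and $\varphi(\theta)\le\varphi(0)+\alpha\theta$ for all real $\theta$. Thus $\bar p=(\bar x,0)$ solves

$$\text{maximize}_{x,\theta}\ f(x)-\alpha\theta\quad\text{subject to}\quad g(x)-\bar y-\theta z\geqq0,\quad h(x)\geqq0. \tag{2}$$

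*Step 2: one inequality, used twice.* Let $\rho\ge0$, and let $(\lambda,\mu)\geqq0$ satisfy the constraints of (1) with $\rho\nabla f(\bar x)$ in place of $\nabla f(\bar x)$. Then

$$\rho[f(x)-f(\bar x)]+\lambda^t[g(x)-\bar y]+\mu^th(x)\le0\quad\text{for all } x\in X, \tag{3}$$

because the left side is concave on $X$ and vanishes at $\bar x$ together with its gradient.

If $\rho=1$, then (3) gives $\varphi(\theta)-\varphi(0)\le-\theta\lambda^tz$. Hence *every feasible solution of* (1) *has value at least $\alpha$.*

If $\rho=0$, apply (3) at an $x\in X$ with $g_j(x)>\bar y_j$ for all $j$, which exists by A1, and then at $\hat x$. We find that *$\lambda=0$, and that $\mu_j>0$ only if $h_j$ is affine.*

*Step 3: the value $\alpha$ is attained.* Let $a_0\in R^{n+1}$ be the gradient at $\bar p$ of the maximand of (2), and let $a_1,\dots,a_r$ be the gradients of the constraints of (2) that are taut there. Call $u=(u_0,\dots,u_r)\geqq0$ a *balance* if $\sum_l u_la_l=0$. Name the weights $\rho,\lambda,\mu$ according as they belong to $f,g,h$, and give slack constraints weight zero. The balance equation then reads

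$$\rho\nabla f(\bar x)+\lambda^t\nabla g(\bar x)+\mu^t\nabla h(\bar x)=0,\qquad -\lambda^tz=\rho\alpha .$$

So a balance with $u_0>0$, divided by $u_0$, yields a feasible solution of (1) with value $\alpha$. It remains to find one.

Sums of balances are balances. Hence there is a balance $u$ whose support $S=\{l:u_l>0\}$, possibly empty, contains the support of every other. Suppose that $0\notin S$. By Step 2, the constraints indexed by $S$ are all affine. Put

$$C=\operatorname{conv}\{a_l:l\notin S\}+\operatorname{span}\{a_l:l\in S\}.$$

This set is convex and contains $a_0$. It is closed, being the sum of a compact set and a subspace. It does not contain the origin, for otherwise the coefficients representing the origin, plus a large multiple of $u$, would form a balance with a positive weight outside $S$.

Let $d$ be the point of $C$ nearest the origin. For $q\in C$ and $0<s\le1$ we have $|d+s(q-d)|^2\ge|d|^2$. Expanding and letting $s\to0$ gives $q\cdot d\ge|d|^2>0$. Now $C$ contains $a_l$ when $l\notin S$, and the whole line $a_0+Ra_l$ when $l\in S$. Therefore

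$$a_l\cdot d>0\quad(l\notin S),\qquad a_l\cdot d=0\quad(l\in S). \tag{4}$$

Move from $\bar p$ to $\bar p+\epsilon d$, with $\epsilon>0$ small. The constraints indexed by $S$ stay taut because they are affine. The other taut constraints become slack by (4), and the slack ones stay slack by continuity. The maximand increases, since $0\notin S$. This contradicts the optimality of $\bar p$ in (2). Hence $u_0>0$, and the theorem is proved.

### 2.1 Replacing Assumption A3

Geoffrion remarks that other constraint qualifications on $X$ would serve. The same proof accommodates the weak one due to ABADIE [1]:

A3′: Every $w$ with $\nabla h_j(\bar x)w\ge0$ for all $h_j$ taut at $\bar x$ lies in the closure of the cone $D=\{s(x-\bar x):s\ge0,\ x\in X\}$.

THEOREM 2. *The conclusion of Theorem 1 also holds under* A1, A2, *and* A3′.

*Proof.* Assumption A3 served only to make the constraints indexed by $S$ affine. Without it, Step 2 still gives $\lambda=0$ when $\rho=0$. So if $0\notin S$, the direction $d=(w,\tau)$ satisfies (4) strictly for the maximand and for every taut resource constraint, and $w$ lies in the closure of $D$ by A3′. Replace $w$ by a member of $D$ so near that these strict inequalities persist. Then $\bar x+\epsilon w\in X$ for small $\epsilon>0$ by convexity, and the same contradiction follows.

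## 3. THE DIRECTION-FINDING PROBLEM

THE PASSAGE from Theorem 1 to a best reallocation is due to Geoffrion, and we record it for completeness. Let $k$ subsystems, indexed by $i$, hold allocations with $\sum_i\bar y_i\geqq b$. The normalized directions that respect this requirement form the polytope

$$Z=\Big\{z:\ |z_{ij}|\le1\ \text{for all } i,j;\quad \sum_i z_{ij}\ge0\ \text{whenever}\ \sum_i\bar y_{ij}=b_j\Big\}.$$

COROLLARY. *Let each subsystem satisfy* A1, A2, *and either* A3 *or* A3′ *at $(\bar x_i,\bar y_i)$. Then $z$ maximizes $\sum_i v_i'(\bar y_i;z_i)$ over $Z$ if and only if, for some $w$, the pair $(w,z)$ solves*

$$
\begin{gathered}
\text{maximize}_{w,\ z\in Z}\ \sum_i\nabla f_i(\bar x_i)w_i\quad\text{subject to}\\
\nabla g_{ij}(\bar x_i)w_i\ge z_{ij}\quad\text{whenever } g_{ij}(\bar x_i)=\bar y_{ij},\\
\nabla h_{ij}(\bar x_i)w_i\ge0\quad\text{whenever } h_{ij}(\bar x_i)=0.
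\end{gathered}
\tag{5}
$$

*Proof.* Here, and only here, we use linear programming duality: if a linear program has an optimal solution, then so does its dual, and the two values agree. For fixed $z$, problem (5) separates into $k$ programs, of which the $i$th is the dual of (1) for subsystem $i$. The maximum over $w$ is therefore attained and equals $\sum_i v_i'(\bar y_i;z_i)$. Maximizing over $Z$ gives the assertion.

## 4. DISCUSSION

### 4.1 Comparison with Earlier Proofs

We know of three earlier routes to formulas of this kind.

The original proof [4] combines the concavity of $v$ with three further results. The first expresses a directional derivative as a minimum over subgradients (*see* Theorem 23.4 of reference 9). The second identifies subgradients of $v$ with negatives of optimal multipliers. The third is the Kuhn-Tucker theorem for maximization over $X$. The first and third are existence theorems, each needing its own proof by separation or some equivalent. In Section 2 the first two results are not needed, and the third is replaced by Step 3.

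A second route, found in GOL'SHTEIN [5] and in MILGROM AND SEGAL [8], differentiates the saddle value of the Lagrangian. It handles more general perturbations. However, it requires the existence of saddle points and control over them as the parameter varies, usually through compactness assumptions that Theorem 1 does not make.

The third route, the most direct of those known to us, is linearization (*see* BONNANS AND SHAPIRO [3], and compare HOGAN [6]). One proves by two inequalities that $v'(\bar y;z)$ is the value of the linearized subproblem occurring in (5). The harder inequality requires a point that is strictly feasible for all the nonlinear constraints at once. Each linearized direction is bent toward that point, and first the step and then the bend are sent to zero. Linear programming duality then converts the result into (1). Duality is in turn commonly derived from Farkas' lemma, and that lemma from the closedness of finitely generated cones; KAGER [7] gives a short account of these last two results. The present proof of Theorem 1 has no intermediate linearized program, no bending, and no iterated limit. The only set whose closedness it needs is a polytope plus a subspace.

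Some argument of the strength of Step 3 must occur in any proof, whether given or cited. Indeed, with $f$ and $h$ linear, $g\equiv1$, $\bar y=0$, and $\bar x=0$, the feasibility of (1) is Farkas' lemma. The saving comes from making that argument once, in the space of $(x,\theta)$. There it produces a multiplier and shows at the same time that this multiplier is the minimizing one.

### 4.2 Boundary Allocations

Assumption A1 cannot simply be dropped, even when multipliers exist. Take $f=0$, $g(x)=x$, and $h(x)=1-x_1^2-x_2^2$, with $\bar x=\bar y=(1,0)^t$ and $z=(0,1)^t$. The allocation $\bar y+\theta z$ is infeasible for every $\theta>0$, so $v'(\bar y;z)=-\infty$. Yet the feasible solutions of (1) are $\lambda=(2\mu,0)^t$ with $\mu\ge0$, and all have value $0$. Results at the boundary of $Y$ thus need further conditions, for which we refer to HOGAN [6] and to STEIN AND SUDERMANN-MERX [12].
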